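\documentclass[11pt]{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{mathptmx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PC}{\mathrm{PC}}

\title{One Swap Suffices\\
\large A Short Proof of the Depth--Cache Lower Bound for KV-Compressed Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer with a compressed key--value (KV) cache sees only $s$ tokens in each layer. \citet{Wang2026} asked how many layers $L$ it then needs to follow $k$ pointers through a permutation of $n$ points, given $H$ heads, dimension $m$, $p$-bit precision, and a locality-respecting cache controller. That paper's main result bounds $L$ below, up to one layer, by the maximum of $\lceil k/s\rceil$ and $\lceil \log_2 n/(Hmp)\rceil$. It conjectures their product, up to a constant, for $n\ge 4k$ and $s\le\sqrt n/4$.

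\emph{(1) Product lower bound.} We prove $L\ge\lceil k/s\rceil\cdot\lceil \log_2 n/(Hmp)\rceil$ for all $s$ and all $n\ge 2k$, which contains both statements. The first factor comes from exchanging two unread entries of the cyclic shift. The second factor equals $1$ for every correct model, because the final state must hold the answer.

\emph{(2) Optimal depth.} Repeating the exchange gives $L\ge\min\{k,\lceil (n-k)/s\rceil\}$. For $n\ge 2k$ this is attained, within a constant factor, by a model with $O(\log n)$ bits per token.
\end{abstract}

\section{Introduction}

Evicting tokens from the KV cache saves memory, but a computation with several dependent steps may need the tokens that were evicted. \citet{Wang2026} measures this cost by the depth needed for $k$-hop pointer chasing when each layer attends to at most $s$ tokens.

The main result of that paper is a depth lower bound in two forms. For $n\ge4k$ and a locality-respecting controller, the \emph{max-bound} (Proposition~4.4 and Remark~4.7 there) states that
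\begin{equation}\label{eq:max}
 L\;\ge\;\max\left\{\left\lceil\frac{k-1}{s}\right\rceil,\ \left\lceil\frac{\log_2 n}{Hmp}\right\rceil\right\}.
\end{equation}
The \emph{product bound} (Conjecture~3.1 there) states that, if also $n$ is large and $s\le\sqrt n/4$, then
\begin{equation}\label{eq:product}
 L\;\ge\;c\left\lceil\frac{k}{s}\right\rceil\cdot\left\lceil\frac{\log_2 n}{Hmp}\right\rceil
\end{equation}
for an absolute constant $c>0$. The argument proposed for~\eqref{eq:product} runs through eight lemmas. It divides the chain into windows, counts states in each window, controls the short cycles of a random permutation, and leaves one probabilistic inequality unproved.

Both forms follow from a much shorter argument. Run the model on the cycle $1\to2\to\cdots\to n\to1$. If it reads fewer than $k$ entries, it misses one among the first $k$ and one among the next $k$. Exchanging these two entries disconnects the old answer from the starting point, and the model does not notice. This gives the factor $\lceil k/s\rceil$. The other factor is free: a state of $mp$ bits that can name any of $n$ answers has $mp\ge\log_2 n$.

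\paragraph{Contributions.}
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item \textbf{Product lower bound (Theorem~\ref{thm:main}):} a proof of~\eqref{eq:max} and~\eqref{eq:product}, with $c=1$, for $n\ge2k$ and every $s$. The whole proof is in Sections~\ref{sec:unread} and~\ref{sec:swap}.
\item \textbf{Optimal depth (Theorem~\ref{thm:sharp}, Proposition~\ref{prop:upper}):} the same method shows that the right order is $\min\{k,n/s\}$. This part is not needed for the first.
\end{enumerate}

\paragraph{Relation to prior work.}
Our proof is a certificate argument of the kind standard for decision trees \citep{BdW2002}, and several ingredients already occur in \citet{Wang2026}. Lemma~\ref{lem:unread}, which we prove in full, is a form of Wang's trace-equivalence lemma (Lemma~4.10). Exchanging two unread values is the operation in Wang's Lemma~4.14. Wang also notes, in separate proofs, that the query state has at most $2^{mp}$ values and that it must take at least $n$.

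What we add is to combine those two counts and to choose one explicit input and swap. This removes the windows, the random permutations, the dependence-set recursion, and the layer-by-layer state count. It also replaces a step in the proof of~\eqref{eq:max}, where every chain position is asserted to be read but no second input is constructed. We know of no earlier proof of~\eqref{eq:product}. Theorem~\ref{thm:sharp} adapts the query adversaries of \citet{CGV2024} and \citet{Huseynzade2025} to permutations; see Section~\ref{sec:related}.

\section{Setup}

The task and model are those of \citet{Wang2026}. The parameters $n,k,H,m,p,s$ are positive integers, and $[n]=\{1,\dots,n\}$.

\begin{definition}[Pointer chasing, $\PC_{n,k}$]
An instance is a permutation $\pi$ of $[n]$. Position $i\in[n]$ carries the token $(i,\pi(i))$, and position $0$ carries a fixed query token. The \emph{answer} is $\pi^k(1)$.
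\end{definition}

\begin{definition}[Cache-Transformer]\label{def:model}
An $(L,H,m,p,s)$-\emph{Cache-Transformer} keeps a state $X_i^{(\ell)}\in\mathcal Q_p^m$ for each position $0\le i\le n$ and layer $0\le\ell\le L$, where $|\mathcal Q_p|\le2^p$. The state $X_i^{(0)}$ is a function of token $i$. In layer $\ell\ge1$, a deterministic controller inspects the current states and selects a \emph{cache} $S^{(\ell)}$ of at most $s$ positions. Attention with $H$ heads over this cache, a residual connection, an arbitrary position-wise MLP, and rounding then give
\begin{equation}\label{eq:update}
 X_i^{(\ell)}=F_{\ell,i}\Bigl(X_i^{(\ell-1)},\ S^{(\ell)},\ \bigl(X_j^{(\ell-1)}\bigr)_{j\in S^{(\ell)}}\Bigr).
\end{equation}
The output is a function of $X_0^{(L)}$. The model \emph{solves} $\PC_{n,k}$ if it outputs the answer for every $\pi$.
\end{definition}

The lower bounds allow the maps $F_{\ell,i}$ to be arbitrary. In particular, they cover positions that skip attention and keep their state. The output convention is the one in Wang's proof of~\eqref{eq:max}; Remark~\ref{rmk:readout} relaxes it.

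\begin{definition}[Locality]
The input positions \emph{read} in the first $\ell$ layers of the run on $\pi$ form the set
\[
 R_\ell(\pi)=[n]\cap\bigl(S^{(1)}\cup\dots\cup S^{(\ell)}\bigr).
\]
Thus $R_0(\pi)=\emptyset$ and $|R_\ell(\pi)|\le\ell s$. The controller is \emph{locality-respecting}, or \emph{local}, if it selects $S^{(\ell)}$ using only the states $X_j^{(\ell-1)}$ with $j\in\{0\}\cup R_{\ell-1}(\pi)$.
\end{definition}

\section{Main Results}

\subsection{Product lower bound}

\begin{theorem}[Product depth lower bound]\label{thm:main}
Let $n\ge2k$. If an $(L,H,m,p,s)$-Cache-Transformer with a local controller solves $\PC_{n,k}$, then $Ls\ge k$ and $mp\ge\log_2 n$. Consequently,
\[
 L\;\ge\;\left\lceil\frac ks\right\rceil\;=\;\left\lceil\frac ks\right\rceil\cdot\left\lceil\frac{\log_2 n}{Hmp}\right\rceil .
\]
\end{theorem}

This is~\eqref{eq:product} with $c=1$. It implies~\eqref{eq:max}, since a product of positive integers is at least their maximum.

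\subsection{Optimal depth}

\begin{theorem}[Sharp lower bound]\label{thm:sharp}
Let $n>k$. If an $(L,H,m,p,s)$-Cache-Transformer with a local controller solves $\PC_{n,k}$, then
\[
 L\;\ge\;\min\left\{k,\ \left\lceil\frac{n-k}{s}\right\rceil\right\}.
\]
\end{theorem}

\begin{proposition}[Matching upper bound]\label{prop:upper}
Take $H=1$, $m=3$, $p=\lceil\log_2(n+1)\rceil$ and $\mathcal Q_p=\{0,\dots,n\}$. With a local controller, $\PC_{n,k}$ can be solved in $\min\{k,\lceil n/s\rceil+1\}$ layers. With an unrestricted controller, it can be solved in one layer with $s=1$.
\end{proposition}

For these parameters, $n\ge2k$ and $s\le n$, the optimal depth with a local controller is therefore $\Theta(\min\{k,n/s\})$. It is exactly $k$ whenever $(k-1)s<n-k$. The one-layer construction shows that locality cannot be dropped from either theorem.

\section{Proofs}

\subsection{Unread entries}\label{sec:unread}

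\begin{lemma}[Unread entries have no effect]\label{lem:unread}
Let the controller be local, let $0\le\ell\le L$, and let $\pi'$ agree with $\pi$ on $R_\ell(\pi)$. Then the runs on $\pi$ and $\pi'$ have the same state $X_0^{(\ell)}$, and the same caches through layer $\min\{\ell+1,L\}$.
\end{lemma}

\begin{proof}
The two runs start with equal states on $A=\{0\}\cup R_\ell(\pi)$. Suppose that after $t\le\ell$ layers they have used the same caches and still have equal states on $A$. The next cache, if there is one, is selected using states in $\{0\}\cup R_t(\pi)\subseteq A$, so it is the same in both runs. If $t<\ell$, this cache lies in $A$, so by~\eqref{eq:update} the states on $A$ are equal after layer $t+1$ as well. Induction on $t$ gives both claims.
\end{proof}

\subsection{One swap: proof of Theorem~\ref{thm:main}}\label{sec:swap}

\begin{proof}
\emph{Cache factor.} Let $\pi$ be the cycle $(1\ 2\ \cdots\ n)$, whose answer is $k+1$. If $Ls<k$, then $R_L(\pi)$ misses some $u\in\{1,\dots,k\}$ and some $v\in\{k+1,\dots,2k\}$. Form the permutation $\pi'$ by exchanging the values $\pi(u)$ and $\pi(v)$. By Lemma~\ref{lem:unread} with $\ell=L$, the model outputs $k+1$ on $\pi'$ too. But
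\[
 u+1\to u+2\to\cdots\to v\to u+1
\]
is a cycle of $\pi'$ that contains $k+1$ and does not contain $1$. So $k+1$ is not the answer for $\pi'$, a contradiction. Hence $Ls\ge k$.

\emph{Bandwidth factor.} Every $w\in[n]$ is the answer to some instance: use the identity if $w=1$, and otherwise an $n$-cycle in which $w$ comes $k$ steps after $1$. So $X_0^{(L)}$ takes at least $n$ values, and $n\le|\mathcal Q_p^m|\le2^{mp}$. Thus $0<\log_2n\le mp\le Hmp$, and $\lceil\log_2 n/(Hmp)\rceil=1$.
\end{proof}

\begin{remark}[Reading the output from all layers]\label{rmk:readout}
The product bound survives, with $c=1/3$, if the output may depend on the whole sequence $X_0^{(0)},\dots,X_0^{(L)}$. The cache argument is unchanged, since Lemma~\ref{lem:unread} applies at every layer.

For the other factor, let $e_i(a)$ be the initial state of the token $(i,a)$. Given distinct $a,b\in[n]\setminus\{2,\dots,k\}$, take a permutation with $\pi(i)=i+1$ for $i<k$, $\pi(k)=a$ and $\pi(k+1)=b$. Exchanging the values at $k$ and $k+1$ changes the answer from $a$ to $b$, so it must change an initial state. Hence $a\mapsto(e_k(a),e_{k+1}(a))$ is injective on a set of $n-k+1>n/2$ points. It follows that $\log_2n<2mp+1\le3mp$, so the bandwidth factor is at most $3$.
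\end{remark}

\subsection{Repeated swaps: proof of Theorem~\ref{thm:sharp}}

We start from the identity and lengthen the cycle of $1$ by one unread point per layer.

\begin{proof}
Suppose that $L<k$ and $Ls+k<n$. Put $R_t=R_L$ for $t>L$. We choose distinct points $a_0=1,a_1,\dots,a_k$ so that each cycle $\pi_t=(a_0\ a_1\ \cdots\ a_t)$, which fixes all other points, satisfies
\[
 a_t\notin R_t(\pi_t).
\]
This holds for $t=0$. Given $a_0,\dots,a_t$ with $t<k$, pick $a_{t+1}\in[n]$ outside $R_{t+1}(\pi_t)\cup\{a_0,\dots,a_t\}$, a set of at most $Ls+k<n$ points. Then $\pi_{t+1}$ arises from $\pi_t$ by exchanging the values at $a_t$ and $a_{t+1}$, and neither position is in $R_t(\pi_t)$. Lemma~\ref{lem:unread} with $\ell=\min\{t,L\}$ gives $R_{t+1}(\pi_{t+1})=R_{t+1}(\pi_t)$. This set omits $a_{t+1}$, as required.

In the last step $t=k-1\ge L$, so the lemma also shows that $\pi_{k-1}$ and $\pi_k$ produce the same output. Their answers are $1$ and $a_k\ne1$, a contradiction.
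\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Embed token $i\in[n]$ as $(i,\pi(i),0)$ and the query token as $(0,1,0)$. The output is the second coordinate of the final query state.

A \emph{lookup layer} has zero query and key matrices, value map $(x,y,w)\mapsto(0,0,y)$, and identity output matrix. Its MLP sends $(0,y,w)$ to $(0,w,0)$, and sends $(i,y,w)$ to $(i,y,0)$ for $i\ne0$. With a one-element cache $\{j\}\subseteq[n]$ the softmax weight is $1$, so attention adds $(0,0,\pi(j))$ to each state. The layer therefore sets the query state to $(0,\pi(j),0)$ and preserves the other states. An \emph{idle layer} has zero value map and identity MLP, and changes no state.

A local controller can use $k$ lookup layers, each time caching the position named by the second coordinate of the query state. Alternatively, it can use $\lceil n/s\rceil$ idle layers whose caches cover $[n]$. It may then inspect all of $\pi$, and one lookup at $j=\pi^{k-1}(1)$ finishes. An unrestricted controller can make that lookup in the first layer.
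\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Pointer chasing with parallel queries.}
By Lemma~\ref{lem:unread}, a model with a local controller behaves as a query algorithm with $L$ rounds of $s$ queries. \citet[Appendix~C]{CGV2024} obtain the order $\min\{k,n/s\}$ for deterministic algorithms on arbitrary functions, counting one query per pointer. Their adversary keeps the end of the chain unread. \citet{Huseynzade2025} finds the exact tradeoff between rounds and total queries for $k$ separate tables, with an adversary that answers as the identity away from the chain. The proof of Theorem~\ref{thm:sharp} uses both ideas. The hard inputs in those papers need not be permutations; using swaps keeps ours so.

\paragraph{Transformer depth.}
With full attention, pointer doubling performs $k$ hops in $O(\log k)$ layers \citep{Sanford2024}. For a different architecture, in which a narrow reader accesses a block memory, \citet[Appendix~C]{WangLiu2026} sketch an $\Omega(k)$ round bound for permutation pointer chasing. They observe that doubling needs intermediate pointers at all positions at once.

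\section{Discussion}

\paragraph{Consequences for the earlier analysis.}
Three auxiliary claims of \citet{Wang2026} need to be revised. Statement numbers attributed to Wang refer to that paper.
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item \emph{The proposed route to the product bound cannot be completed.} Wang's Lemma~4.11, which rests on the unproved inequality $(\star)$, says that a model with $L\le n/(8s)$ leaves one of $1,\pi(1),\dots,\pi^{k-1}(1)$ unread on some input. For $s=1$, $k\ge2$ and $n\ge8k$, the $k$-lookup model above meets its hypotheses and always reads all of these positions.
\item \emph{Windowed pointer doubling is not available to local controllers.} At $s=k$, $n=16k^2$ and $mp\ge\log_2n$, Wang's Theorem~3.2 and Remark~4.7 would give depth $O(\log k)$. Our sharp lower bound forces depth at least $k$.
\item \emph{The cache factor needs locality.} Wang's Remark~4.7 imposes locality on~\eqref{eq:max}, but other passages assert the factor $\lceil k/s\rceil$ without it. The one-layer model above refutes that stronger assertion.
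\end{enumerate}

\paragraph{Limitations and scope.}
The product bound holds because no model with a bandwidth factor above $1$ solves the task at any depth. It therefore gives no evidence that cache and bandwidth costs compound. Like~\eqref{eq:max} and~\eqref{eq:product}, our bounds concern deterministic models that are correct on every input. The construction with $\lceil n/s\rceil+1$ layers relies on the controller's freedom to compute with the states of evicted tokens, which the model grants but a practical system may not. We do not use or re-examine Wang's barrier theorem or random-cache estimates.

\paragraph{Open problems.}
\begin{enumerate}[itemsep=2pt,topsep=2pt]
\item \textbf{Pointers spread over several tokens.} If each input pointer and the answer may occupy several positions, our counting no longer excludes narrow models. Does a nontrivial product bound hold there?
\item \textbf{Controllers without access to evicted states.} Is depth $O(\min\{k,n/s\})$ still attainable when the controller sees only the query state and the latest cache?
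\end{enumerate}

\end{document}
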